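# A canonical link for censored data makes propensity weighting plus adjustment doubly robust for marginal survival effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitting an adjusted generalized linear model with propensity score weights and then standardizing is doubly robust when the link is canonical. The same procedure fails for proportional hazards models. We show that right-censored data have a canonical link of their own, which involves the censoring distribution and the hazard at later times. We assume no unmeasured confounding, conditionally independent censoring, positivity, finite follow-up and bounded log hazards. Any pair of marginal counterfactual survival curves, together with any bounded covariate effect on the link scale, determines exactly one conditional model. For every correct marginal structural model, including the marginal Cox model, the expected weighted log-likelihood is maximized at the true marginal curves if either the outcome model, or both the propensity and censoring models, are correct. Under a continuity condition, no other way of assigning a conditional hazard to each pair of marginal curves has this property. The intercept of the link is an infinite-dimensional universal least favorable submodel. A backward recursion extends the construction to time-varying exposures, time-varying confounders and competing risks in discrete time. For finitely many estimands and smooth parametric working models, we prove that the maximum likelihood estimator is doubly robust and asymptotically normal.

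## 1 Introduction

For binary and count outcomes there is a simple route to double robustness. One fits an adjusted generalized linear model with its canonical link, using inverse probability of treatment weights (IPTW), and averages the predictions (Robins et al., 2007; Gabriel et al., 2024a). Applied studies often carry this procedure over to survival data. Gabriel et al. (2024b) showed by simulation that it fails away from the null for Cox, Weibull and flexible parametric proportional hazards models, even after standardization and under completely independent censoring. They argued that non-collapsibility is only part of the reason, and compared the failure to that of a non-canonical link. This raises the question of whether survival analysis has a canonical link at all.

Doubly robust estimators of marginal survival effects are already available. They use augmented estimating equations (Bai et al., 2013; Tchetgen Tchetgen and Robins, 2012; Luo et al., 2023; Westling et al., 2024), calibrated estimation (Xu et al., 2026), or targeted updates of an initial fit (Cai and van der Laan, 2020; Rytgaard and van der Laan, 2021). What has been missing, to our knowledge, is a regression model for censored data whose own likelihood does this work. Such a model would have the marginal causal effect as a free parameter, and its maximum likelihood estimator would remain consistent when the covariate part is wrong.

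We construct this model. Let $\lambda$ be the conditional hazard, $G$ the censoring survival function and $\tau$ the end of follow-up. The link is

$$\eta_G(\lambda)(t)=G(t)\log\lambda(t)+\int_t^\tau G(u)\lambda(u)\,du. \tag{1}$$

On this scale the expected log-likelihood has the form it has in an exponential family, although the data are censored. Under the assumptions of Section 2, we show that the marginal curves and the covariate effect can be specified separately, and that weighted maximum likelihood is doubly robust for the marginal curves. A converse shows that the link is forced. We do not consider the conditional hazard ratio.

Section 2 fixes notation and reviews related methods. Section 3 contains the results on the link and the extension to time-varying exposures. Section 4 gives estimators and their large-sample distribution, and Section 5 gives examples. Sections 6 and 7 summarize and discuss limitations. All proofs are in the supporting information.

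## 2 Notation and preliminaries

Let $T$ be the event time, $C$ the censoring time, $X\in\{0,1\}$ the exposure and $Z$ the baseline covariates. Follow-up ends at $\tau<\infty$. We observe $n$ independent copies of $O=(\widetilde T,\Delta,X,Z)$, where $\widetilde T=\min(T,C,\tau)$ and $\Delta=1\{T\le\min(C,\tau)\}$. The potential event time under exposure $x$ is $T(x)$, and $T=T(X)$.

All functions are measurable, and uniqueness is meant almost everywhere. We call a positive function *log-bounded* if its logarithm is bounded. For functions of $(t,x,z)$ we write

$$\langle u,v\rangle=\sum_{x=0}^1E\int_0^\tau u(t\mid x,Z)\,v(t\mid x,Z)\,dt .$$

Arguments $(x,z)$ that are held fixed are suppressed, as in (1).

### 2.1 Terms and concepts

**Confounding and censoring.** We assume $T(x)\perp X\mid Z$ and $T\perp C\mid X,Z$. The propensity $\pi(x\mid z)=p(X=x\mid Z=z)$ and the censoring survival function $G_c(t\mid x,z)=p(C\ge t\mid x,z)$, $t\le\tau$, are bounded away from zero. Censoring may depend on $X$ and $Z$ in any way, including through interactions.

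**Hazards and margins.** Let $\mathcal H$ be the set of log-bounded hazards $\lambda(t\mid x,z)$ on $[0,\tau]$. The true hazard $\lambda^\star$ is assumed to lie in $\mathcal H$. Each $\lambda$ has a survival function $S_\lambda$ and a density $f_\lambda=\lambda S_\lambda$. Its *margin* is the standardized density

$$q(t\mid x)=E\,f_\lambda(t\mid x,Z).$$

Margins lie in the set $\mathcal Q$ of log-bounded functions $q(t\mid x)$ with $\int_0^\tau q(t\mid x)\,dt<1$. Put $F_q(t\mid x)=\int_0^tq(u\mid x)\,du$. A star denotes a true value, so that $F^\star(t\mid x)=p\{T(x)\le t\}$.

**Marginal structural models.** A marginal structural model is any subset $\mathcal Q_0\subseteq\mathcal Q$. The choice $\mathcal Q_0=\mathcal Q$ leaves both curves unrestricted. The marginal Cox model consists of the margins with hazard $\lambda_0(t)e^{\beta x}$, where the log-bounded baseline $\lambda_0$ is unspecified.

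**Weighted likelihood.** For log-bounded weights $W(x,z)$, one observation contributes

$$l(O;\lambda)=W(X,Z)\Big\{\Delta\log\lambda(\widetilde T\mid X,Z)-\int_0^{\widetilde T}\lambda(t\mid X,Z)\,dt\Big\}.$$

Its expectation is

$$\ell(\lambda)=\langle G^\star,\ f^\star\log\lambda-S^\star\lambda\rangle,\qquad G^\star=W\pi G_c .$$

With correct IPTW, $G^\star=G_c$. Without weights, $G^\star=\pi G_c$. For log-bounded $G$, define the divergence

$$D_G(\lambda,\lambda')=\langle GS_\lambda,\ \lambda\log(\lambda/\lambda')-\lambda+\lambda'\rangle\ge0 .$$

Then $\ell(\lambda^\star)-\ell(\lambda)=D_{G^\star}(\lambda^\star,\lambda)$.

### 2.2 Likelihood-based and targeted methods

In an exponential family, a block of mean parameters is variation independent of, and orthogonal to, the remaining canonical parameters (Barndorff-Nielsen, 1978). Fitzmaurice and Laird (1993) used this to obtain marginal regression estimates that tolerate a wrong association model when binary responses are fully observed. The underlying Pythagorean identity holds for convex sets of distributions in general (Csiszár, 1975; Amari and Nagaoka, 2000). Our approach applies this geometry to the observed-data laws with a fixed exposure and censoring mechanism, which form a convex set.

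Tchetgen Tchetgen and Robins (2012) gave a parameterization compatible with the marginal Cox model and used it in doubly robust estimating equations. Evans and Didelez (2024) parameterized causal models by a margin and an association parameter, such as an odds ratio or a copula. These constructions provide compatibility. They do not in general protect the censored-data maximum likelihood estimator against a wrong association model.

Van der Laan and Gruber (2016) introduced universal least favorable submodels, whose score equals the efficient influence function at every parameter value. For a survival curve, Cai and van der Laan (2020) and Rytgaard and van der Laan (2021) use a one-dimensional path whose direction depends on the empirical distribution and which is followed in small steps. The submodel below has one coordinate for every estimand and, given the working models, does not depend on the data.

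## 3 IPTW and the canonical link

### 3.1 The link

Fix a log-bounded function $G(t\mid x,z)$, which is the analyst's working version of $G^\star$. Define $\eta_G$ by (1), and put $B_\lambda(t)=\int_t^\tau G\lambda\,du$.

**Lemma 1.**

(a) *The map $\lambda\mapsto\eta_G(\lambda)$ is a bijection from $\mathcal H$ onto the bounded functions of $(t,x,z)$. The hazard with link $\eta$ is $\lambda=\exp\{(\eta-B)/G\}$, where*

$$B(t)=\int_t^\tau G(u)\exp\Big\{\frac{\eta(u)-B(u)}{G(u)}\Big\}\,du. \tag{2}$$

*In supremum norm, $\log\lambda$ is a smooth function of $(\eta,\log G)$.*

(b) *For all $\lambda,\lambda'\in\mathcal H$ and every $(x,z)$,*

$$\int_0^\tau G\,(f_{\lambda'}\log\lambda-S_{\lambda'}\lambda)\,dt=\int_0^\tau\eta_G(\lambda)\,f_{\lambda'}\,dt-B_\lambda(0). \tag{3}$$

(c) *Move $\eta$ in a bounded direction $a$, and put*

$$b_a(t)=a(t)-\frac1{S_\lambda(t)}\int_t^\tau a f_\lambda\,du .$$

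*The derivative of $\log\lambda$ is $b_a/G$. The first and second derivatives of $B_\lambda(0)$ are $\int_0^\tau af_\lambda\,dt$ and $\int_0^\tau f_\lambda b_a^2/G\,dt$.*

Identity (3) is the reason for calling the link canonical. The expected log-likelihood is linear in the true density, with coefficient $\eta$, and $B_\lambda(0)$ acts as a cumulant function.

### 3.2 IPTW canonical link models

We consider regression models of the form

$$\eta_G(\lambda)(t\mid x,z)=\alpha(t,x)+m(t,x,z), \tag{4}$$

with a bounded intercept $\alpha$ and a bounded covariate function $m$. The first result says that the intercept can be exchanged for the marginal curves.

**Theorem 1 (variation independence).** *For every $q\in\mathcal Q$ and every bounded $m$, there is a unique bounded $\alpha$ for which the hazard in (4) has margin $q$. Call this hazard $\lambda_{q,m}$. The map $(q,m)\mapsto\lambda_{q,m}$, restricted to functions with $E\,m(t,x,Z)=0$, is a bijection onto $\mathcal H$.*

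Hence any marginal structural model $\mathcal Q_0$ can be combined with any nonempty set $\mathcal M$ of bounded covariate functions. We consider two ways in which the working models can be correct.

- **(W)** $G=G^\star$. This holds when $W$ is the correct IPTW and $G$ is the correct censoring survival function. It also holds when $W=1$ and $G=\pi G_c$.
- **(O)** $\lambda^\star=\lambda_{q^\star,m}$ for some $m\in\mathcal M$.

The analyst need not think about covariate effects on the new scale. Given a conventional outcome model $\mathcal N\subseteq\mathcal H$, such as a Cox model, take $\mathcal M=\{\eta_G(\lambda):\lambda\in\mathcal N\}$. Then (O) holds whenever $\lambda^\star\in\mathcal N$, whatever $G$ and $W$ are. If $\mathcal N$ should itself be compatible with $\mathcal Q_0$, Theorem 1 with $G\equiv1$ supplies such a model.

**Theorem 2 (double robustness).** *Suppose that $q^\star\in\mathcal Q_0$ and that (W) or (O) holds. For every $q\in\mathcal Q_0$ and $m\in\mathcal M$,*

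$$2(\inf G^\star)\sum_{x=0}^1\sup_{t\le\tau}\big|F_q(t\mid x)-F^\star(t\mid x)\big|^2\le\sup_{q'\in\mathcal Q_0,\ m'\in\mathcal M}\ell(\lambda_{q',m'})-\ell(\lambda_{q,m}). \tag{5}$$

*Under (W), for every bounded $m$ and every $q\in\mathcal Q$,*

$$D_G(\lambda^\star,\lambda_{q,m})=D_G(\lambda^\star,\lambda_{q^\star,m})+D_G(\lambda_{q^\star,m},\lambda_{q,m}). \tag{6}$$

By (5), every maximizer of the expected weighted log-likelihood has the true marginal curves. Along any maximizing sequence the curves converge uniformly to the truth. The survival difference and, under the marginal Cox model, the marginal hazard ratio are therefore recovered. No smoothness or dimension restriction is placed on $\mathcal Q_0$ or $\mathcal M$. Identity (6) shows that under (W) the best margin is $q^\star$ for each $m$ separately, however wrong $m$ is.

**The intercept is least favorable.** Let $N(t)=\Delta1\{\widetilde T\le t\}$ and $Y(t)=1\{\widetilde T\ge t\}$. By Lemma 1(c), the score for the intercept direction $a(t,x')=1\{x'=x,\ t\le v\}$ is

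$$1\{X=x\}\,W\int_0^v\frac{S_\lambda(v)}{S_\lambda(t)\,G(t)}\,\{dN(t)-Y(t)\lambda(t)\,dt\}. \tag{7}$$

Under (W), $W/G=1/(\pi G_c)$. Expression (7) is then the outcome component of the efficient influence function for $p\{T(x)\le v\}$ (Rytgaard and van der Laan, 2021). This holds at every $\alpha$, for all $v$ and both $x$ at once. So (4), with $m$ fixed, is a universal least favorable submodel for both entire curves.

### 3.3 Other parameterizations

There are many ways to assign to each margin a conditional hazard with that margin. One can fix a copula, an odds ratio function or a relative risk function. The next result shows that only (4) gives a robust likelihood.

Let $\{\lambda_q:q\in\mathcal Q_0\}\subseteq\mathcal H$ be a family in which $\lambda_q$ has margin $q$. We call it *continuous* if any two elements of $\mathcal Q_0$ are joined by a path $q_u\in\mathcal Q_0$, $0\le u\le1$, with two properties:

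- $u\mapsto q_u$ is Lipschitz in supremum norm;
- $\log\lambda_{q_u}$ is uniformly bounded and is continuous in $u$ in the norm $\|v\|_1=\langle|v|,1\rangle$.

Lipschitz paths exist in $\mathcal Q$ and in the marginal Cox model. The families $\{\lambda_{q,m}\}$ have the second property along every such path (Section S3).

**Theorem 3 (uniqueness).** *Fix the distribution of $Z$ and the function $G^\star$, and let $\{\lambda_q:q\in\mathcal Q_0\}$ be a continuous family. The following are equivalent.*

(i) *For every true hazard in $\mathcal H$ whose margin $q^\star$ lies in $\mathcal Q_0$, the function $q\mapsto\ell(\lambda_q)$ on $\mathcal Q_0$ is maximized at $q^\star$.*

(ii) *There is a bounded $m$ such that $\lambda_q=\lambda_{q,m}$ for all $q\in\mathcal Q_0$, with the link built from $G=G^\star$.*

### 3.4 Time-varying exposures and competing risks

Now let the data be $(Z,A_1,L_1,\ldots,A_K,L_K)$. Write $h_k=(z,a_1,l_1,\ldots,a_k,l_k)$ for the history, with $h_0=z$.

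The variable $A_k$ records exposure and dropout. It takes values in a finite set, and the available values may depend on $h_{k-1}$. The variable $L_k$ records covariates and events of any type. It has a transition density $p_k(l\mid h_{k-1},a_k)$ with respect to a fixed probability kernel $\nu_k$, which is degenerate after death or dropout. Let $\mathcal P$ be the set of log-bounded $p=(p_1,\ldots,p_K)$. We assume that $p^\star\in\mathcal P$, and that the true probabilities $g^\star_k(a\mid h_{k-1})$ of the available values of $A_k$ are bounded away from zero.

For $j=1,\ldots,d$, take a bounded outcome $y_j(h_K)$ and a regime $\rho_{jk}(a\mid h_{k-1})$, which may be static, dynamic or random. Put $c_j=y_j\prod_k\rho_{jk}$. The estimands are

$$\psi_j(p)=E\sum_{a_1}\int\cdots\sum_{a_K}\int c_j(h_K)\prod_{k=1}^Kp_k\,d\nu_k ,$$

where the expectation is over $Z$. Under sequential exchangeability and consistency, these are counterfactual means (Robins, 1986). Examples are survival probabilities and cumulative incidences. We assume that no nontrivial linear combination of the $\psi_j$ is constant on $\mathcal P$, and put $\Psi=\{\psi(p):p\in\mathcal P\}$.

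Choose working transitions $p^0\in\mathcal P$ and a working mechanism $g$ that is bounded away from zero. Let $\omega_k=g_1\cdots g_k$ and $\omega_0=1$. For $\alpha\in\mathbb R^d$, start from $V_K=\alpha^\top c$ and define, for $k=K,\ldots,1$,

$$
\begin{aligned}
U_k(h_{k-1},a_k)&=\omega_k\log\int p_k^0\exp(V_k/\omega_k)\,d\nu_k,\\
p_k^\alpha&=p_k^0\exp\{(V_k-U_k)/\omega_k\},\\
V_{k-1}(h_{k-1})&=\sum_aU_k(h_{k-1},a).
\end{aligned}\tag{8}
$$

Recursions of this form occur in nested logit models (McFadden, 1978) and in maximum causal entropy models (Ziebart et al., 2010). Here the scale parameters are the cumulative propensities. The likelihood is unweighted, and we write $l=\sum_k\log(p_k^\alpha/p_k^0)$.

**Theorem 4.** *For every such $p^0$ and $g$, the following hold.*

(a) *The set $\Psi$ is open, and $\alpha\mapsto\psi(p^\alpha)$ is a diffeomorphism from $\mathbb R^d$ onto $\Psi$.*

(b) *If $g=g^\star$, then $E\,l=\alpha^\top\psi(p^\star)-E\,V_0(Z)$.*

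(c) *If either $g=g^\star$, or $p^\star=p^{\alpha'}$ for some $\alpha'$, then $E\,l$ has a unique maximizer $\bar\alpha$, and $\psi(p^{\bar\alpha})=\psi(p^\star)$.*

Thus one fitted joint distribution gives a doubly robust g-formula for all $d$ estimands. By (a), the working transitions never exclude an attainable value of $\psi$. In particular they cannot exclude an attainable null value, as happens in the g-null paradox (Robins and Wasserman, 1997).

## 4 Doubly Robust Estimators and Inference

### 4.1 Maximum likelihood estimators

For a point exposure, fix $0<t_1<\cdots<t_K=\tau$ and use the intercept

$$\alpha(t,x)=\sum_k\alpha_{xk}1\{t\le t_k\}.$$

The estimand $\psi$ is the vector of the $d=2K$ risks $p\{T(x)\le t_k\}$. Its range $\Psi$ consists of the vectors that are strictly increasing in $k$ with entries in $(0,1)$. Put $\kappa(z)=\sum_xB_\lambda(0\mid x,z)$. In the setting of Section 3.4, put $\kappa(z)=V_0(z)$ instead.

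Let $\xi$ collect the parameters of the working models. These are the models for $(m,G,W)$ in the first setting and for $(p^0,g)$ in the second. In both settings, define

$$s(O;\alpha,\xi)=\partial_\alpha l,\qquad \mu(Z;\alpha,\xi)=\partial_\alpha\kappa .$$

The vector $\mu$ contains the model's predictions of the estimands given $Z$.

Specify a marginal structural model $\psi(\theta)$, $\theta\in\Theta$. The marginal Cox model with unspecified baseline gives

$$\psi_{xk}(\theta)=1-\exp(-\Lambda_ke^{\beta x}),\qquad\theta=(\beta,\Lambda_1,\ldots,\Lambda_K).$$

The estimator is computed in three steps.

1. Fit the working models to obtain $\widehat\xi$.
2. For each $\theta$, let $\alpha_n(\theta)$ solve $n^{-1}\sum_i\mu(Z_i;\alpha,\widehat\xi)=\psi(\theta)$. This is a convex minimization problem.
3. Let $\widehat\theta$ maximize $\sum_il\{O_i;\alpha_n(\theta),\widehat\xi\}$ over $\Theta$.

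When $\psi(\theta)=\theta$, this amounts to fitting the intercepts by maximum likelihood and standardizing.

### 4.2 Inference

We use three regularity conditions.

- **(R1)** The parameter $\xi$ is finite-dimensional, and $\widehat\xi-\bar\xi=n^{-1}\sum_i\chi(O_i)+o_p(n^{-1/2})$ for some $\bar\xi$ and some $\chi$ with mean zero and finite variance.
- **(R2)** Near $\bar\xi$, the functions $(m,\log G,\log W)$, or $(\log p^0,\log g)$, are bounded and twice continuously differentiable in $\xi$ in supremum norm.
- **(R3)** The set $\Theta$ is compact, and $\psi:\Theta\to\Psi$ is continuous and injective. The true value is $\psi^\star=\psi(\theta^\star)$ for an interior point $\theta^\star$. Near $\theta^\star$ the map is continuously differentiable, and its Jacobian $J$ at $\theta^\star$ has full column rank.

Condition (W) now means that $G=G^\star$, or $g=g^\star$, at $\bar\xi$. Condition (O) means that the true hazard, or the true transitions, equal the working ones at $(\alpha,\bar\xi)$ for some $\alpha$. If a correct conventional model is fitted consistently in step 1 and used as in Section 3.2, or as $p^0$, then (O) holds with $\alpha=0$.

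Let $\bar\alpha$ solve $E\mu(Z;\alpha,\bar\xi)=\psi^\star$. At $(\bar\alpha,\bar\xi)$, put

$$\Sigma=E\,\partial_\alpha\mu,\qquad\widetilde\Sigma=-E\,\partial_\alpha s,\qquad s_\xi=E\,\partial_\xi s,\qquad\mu_\xi=E\,\partial_\xi\mu .$$

**Theorem 5.** *Assume (R1)–(R3), and either (W) or (O). In both settings, $\widehat\theta$ exists with probability tending to one, and*

$$\widehat\theta-\theta^\star=n^{-1}\sum_i\phi(O_i)+o_p(n^{-1/2}),$$

*where*

$$\phi=(J^\top\Sigma^{-1}\widetilde\Sigma\Sigma^{-1}J)^{-1}J^\top\Sigma^{-1}\big\{s+s_\xi\chi+\widetilde\Sigma\Sigma^{-1}(\mu-\psi^\star+\mu_\xi\chi)\big\}. \tag{9}$$

*If (W) and (O) both hold and $\psi(\theta)=\theta$, then $\phi=s+\mu-\psi^\star$, the nonparametric efficient influence function.*

Formula (9) is the same under (W) and (O). A sandwich variance based on it therefore does not require knowing which working models are correct.

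## 5 Examples

**No censoring.** With correct IPTW and no censoring before $\tau$, we have $G=1$ and $\eta=\log\{f_\lambda(t)/S_\lambda(\tau)\}$. Model (4) is then an exponential tilt model of the kind studied by Rathouz and Gao (2009). If $m$ does not depend on $t$, it implies a logistic regression for the event $T\le\tau$. This recovers the known result for IPTW logistic regression.

**Discrete time.** For hazards $\lambda_1,\ldots,\lambda_K$, the analogue of (2) is

$$\operatorname{logit}\lambda_k=\frac{\eta_k-B_k}{G_k},\qquad B_{k-1}=B_k-G_k\log(1-\lambda_k),\qquad B_K=0 .$$

This differs from pooled logistic regression in two ways. The linear predictor is divided by the probability of remaining uncensored, and it is offset by a term that depends on later hazards.

**Proportional hazards.** Let censoring be completely independent and the IPTW correct. Let $\lambda=\lambda_0(t,x)r(z)$ for a fixed log-bounded risk score $r$. Then

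$$\eta_G(\lambda)=G\log\lambda_0+G\log r(z)+r(z)\int_t^\tau G\lambda_0\,du .$$

A change of baseline changes the last term by an amount that depends on $z$. The Cox baseline is therefore a canonical intercept only when $r$ is constant.

Suppose, for instance, that $T$ is unit exponential regardless of $(X,Z)$, and that $r(Z)$ equals 1 or 3 with equal probability. The expected log-likelihood is maximized at $\lambda_0=1/2$. The standardized survival curve is $e^{-t}\cosh(t/2)$, which is 0.415 at $t=1$, against a true value of 0.368. With the same wrong fit used as $m$ in (4), Theorem 2 gives exactly $e^{-t}$.

## 6 Summary

There are three main points. First, right-censored data have a canonical link. On its scale the marginal survival curves are variation independent of the covariate effect, so any marginal structural model can be fitted with covariate adjustment by maximum likelihood.

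Second, this likelihood recovers a correctly modeled margin if either the outcome model, or both the propensity and censoring models, are correct. The propensity score may enter through the weights or through the link. In discrete time the same construction handles time-varying exposures and competing risks.

Third, among continuous families that assign one conditional hazard to each margin, only the canonical link gives this robustness.

## 7 Discussion

The link uses a model for censoring. Under completely independent censoring this is a single survival curve. If the outcome model is wrong, Theorem 2 needs both this model and the propensity model to be right, as do the usual augmented estimators. Our estimator is not more robust or more efficient than those estimators. The gain is that robustness becomes a property of a regression model, which includes the marginal parameter and yields coherent conditional and marginal curves from one fit.

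Several restrictions should be kept in mind. Theorems 1–3 cover entire curves and arbitrary covariate models, but they concern the expected likelihood. The distribution theory in Theorem 5 is for a fixed number of estimands and parametric working models. We have not proved a version for growing grids or machine-learned working models. Theorem 3 concerns recovery of both marginal curves with a fixed covariate component, and does not exclude other likelihoods that are robust for a single summary. Bounded log hazards exclude Weibull hazards that vanish or diverge at time zero. Finally, the expected log-likelihood is concave in the intercept under (W), but the sample log-likelihood need not be, and we have not studied finite-sample performance.

## Supporting information

### S1 Proof of Lemma 1

(a) Let $\eta$ be bounded. On $B\ge0$, the integrand in (2) is nonnegative, bounded and Lipschitz in $B$, uniformly in $(u,x,z)$. Picard iteration from zero therefore converges uniformly to a bounded measurable solution. Every solution is nonnegative, so Gronwall's inequality gives uniqueness.

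The function $\lambda=\exp\{(\eta-B)/G\}$ lies in $\mathcal H$ and satisfies $B_\lambda=B$. Hence $\eta_G(\lambda)=\eta$. Conversely, if $\eta_G(\lambda)=\eta$, then $B_\lambda$ solves (2). This proves that $\eta_G$ is a bijection.

The map $(\log\lambda,\log G)\mapsto\eta_G(\lambda)$ is smooth in supremum norm. Its derivative in $\log\lambda$ is the linear map

$$v\mapsto Gv+\int_t^\tau G\lambda v\,du ,$$

which is injective by Gronwall's inequality. For bounded $a$, put $e(t)=S_\lambda(t)^{-1}\int_t^\tau af_\lambda\,du$. Then $e'=-\lambda(a-e)=-\lambda b_a$ and $e(\tau)=0$, so

$$b_a(t)+\int_t^\tau\lambda b_a\,du=a(t). \tag{S1}$$

The derivative thus has the bounded inverse $a\mapsto b_a/G$. Smoothness of the inverse link follows from the implicit function theorem.

(b) We have $G\log\lambda=\eta-B_\lambda$ and $G\lambda=-B_\lambda'$. The integrand on the left of (3) is therefore $\eta f_{\lambda'}+(S_{\lambda'}B_\lambda)'$. Integrate, using $B_\lambda(\tau)=0$ and $S_{\lambda'}(0)=1$.

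(c) The derivative of $\log\lambda$ was found in (a). The derivative of $B_\lambda(0)$ is $\int_0^\tau\lambda b_a\,dt=e(0)=\int_0^\tau af_\lambda\,dt$. Now differentiate (3) twice in the direction $a$ with $\lambda'$ fixed, and evaluate at $\lambda'=\lambda$. The left side gives $-\int_0^\tau Gf_\lambda(b_a/G)^2\,dt$. The right side gives minus the second derivative of $B_\lambda(0)$. ∎

### S2 Proofs of Theorems 1 and 2

**Existence in Theorem 1.** The two exposure levels can be treated separately, so fix $x$. Write $S_\alpha$, $B_\alpha$ and $q_\alpha$ for the quantities determined by the link $\alpha+m$. Let $\|m\|$ be the supremum norm and $G_+=\sup G$. Consider

$$\mathcal J(\alpha)=\int_0^\tau\alpha q\,dt-E\,B_\alpha(0\mid Z)$$

on the set $\{|\alpha|\le R\}\subset L^2[0,\tau]$.

By Lemma 1(c), $\mathcal J$ is concave, and its derivative in the direction $a$ is $\int a(q-q_\alpha)\,dt$. The functions $q_\alpha$ are uniformly bounded on this set, so $\mathcal J$ is norm continuous and hence weakly upper semicontinuous. The set is weakly compact, so a maximizer $\alpha$ exists. Its first-order conditions are, almost everywhere,

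$$q_\alpha\ge q\ \text{ on }\{\alpha<R\},\qquad q_\alpha\le q\ \text{ on }\{\alpha>-R\}. \tag{S2}$$

We show that neither constraint is active when $R$ is large.

Since $B_\alpha\ge0$ and $S_\alpha\le1$, on $\{\alpha=-R\}$ we have

$$q_\alpha\le\exp\{-(R-\|m\|)/G_+\}<\inf q$$

for large $R$. By (S2) this set is null. Consequently $q_\alpha\le q$ almost everywhere, and

$$E\,S_\alpha(\tau\mid Z)\ge\sigma:=1-\int_0^\tau q\,dt>0 .$$

The event $\{S_\alpha(\tau\mid Z)\ge\sigma/2\}$ then has probability at least $\sigma/2$. On this event, for all $t$, we have $S_\alpha(t)\ge\sigma/2$ and $B_\alpha(t)\le B_+:=G_+\log(2/\sigma)$. Hence, on $\{\alpha=R\}$,

$$q_\alpha\ge(\sigma/2)^2\exp\{(R-\|m\|-B_+)/G_+\}>\sup q$$

for large $R$. This set is also null, and (S2) gives $q_\alpha=q$. The required size of $R$ depends only on $G_+$, $\|m\|$, $\inf q$, $\sup q$ and $\sigma$.

**Step-function intercepts.** Restrict $\alpha$ to functions that are constant on the cells of a fixed finite partition of $[0,\tau]$. Then (S2) holds after integration over each cell. The two pointwise bounds above again exclude $\alpha=\pm R$. So there is a step-function intercept for which $q_\alpha$ and $q$ have the same integral over every cell.

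**Uniqueness in Theorem 1.** Applying (3) four times gives

$$D_G(\lambda,\lambda')+D_G(\lambda',\lambda)=\langle\eta_G(\lambda)-\eta_G(\lambda'),\ f_\lambda-f_{\lambda'}\rangle .$$

If the links are $\alpha+m$ and $\alpha'+m$, and the margins are $q$ and $q'$, this becomes

$$D_G(\lambda,\lambda')+D_G(\lambda',\lambda)=\langle\alpha-\alpha',\ q-q'\rangle. \tag{S3}$$

Equal margins force $\lambda=\lambda'$, and hence $\alpha=\alpha'$.

Finally, every $\lambda\in\mathcal H$ equals $\lambda_{q,m}$ with $q$ its margin and $m=\eta_G(\lambda)-E\,\eta_G(\lambda)(t\mid x,Z)$. No other centered $m$ is possible. ∎

**Proof of Theorem 2.** Assume (W). Put $\lambda^1=\lambda_{q^\star,m}$ and $\lambda^2=\lambda_{q,m}$, with intercepts $\alpha^1$ and $\alpha^2$. By (3),

$$\ell(\lambda^1)-\ell(\lambda^2)=\langle\alpha^1-\alpha^2,\ q^\star\rangle-\sum_xE\{B_{\lambda^1}(0\mid x,Z)-B_{\lambda^2}(0\mid x,Z)\}.$$

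The right side depends on the true hazard only through $q^\star$. It is therefore unchanged if the true hazard is replaced by $\lambda^1$, which has the same margin. With that replacement the left side is $D_G(\lambda^1,\lambda^2)$. This proves (6).

For any $\lambda,\lambda'\in\mathcal H$ with margins $q,q'$, the integrand of $D_{G^\star}$ is nonnegative, so $D_{G^\star}\ge(\inf G^\star)D_1$. The quantity $D_1(\lambda,\lambda')$ is the sum over $x$ of the expected Kullback–Leibler divergence between the two conditional laws of $(\min(T,\tau),1\{T\le\tau\})$. The inequalities of Pinsker and Jensen give

$$D_{G^\star}(\lambda,\lambda')\ge2(\inf G^\star)\sum_x\sup_{t\le\tau}|F_q(t\mid x)-F_{q'}(t\mid x)|^2. \tag{S4}$$

Under (W), the right side of (5) is at least $\ell(\lambda^1)-\ell(\lambda^2)=D_{G^\star}(\lambda^1,\lambda^2)$. Under (O), it equals $D_{G^\star}(\lambda^\star,\lambda^2)$. In both cases (S4) yields (5). ∎

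### S3 Proof of Theorem 3

Statement (ii) implies (i) by (6). For the converse we use a two-point comparison familiar from incentive theory (Rochet, 1987).

Take a path $q_u$ as in the definition of continuity. Put

$$\eta_u=\eta_{G^\star}(\lambda_{q_u}),\qquad k_u=\sum_xE\,B_{\lambda_{q_u}}(0\mid x,Z).$$

Then $u\mapsto\eta_u$ is uniformly continuous in $\|\cdot\|_1$.

Let $\delta(t,x,z)$ be bounded, with $E\,\delta(t,x,Z)=0$. Along the compact path, $q_u$ is bounded away from zero and its integrals are bounded away from one. If $\delta$ is small enough in supremum norm, each $q_u\pm\delta$ is therefore the density of a hazard in $\mathcal H$ with margin $q_u$.

Apply (i) and (3), first with true density $q_u\pm\delta$ and then with true density $q_v\mp\delta$. This gives

$$\langle\eta_u-\eta_v,\ q_u\pm\delta\rangle\ \ge\ k_u-k_v\ \ge\ \langle\eta_u-\eta_v,\ q_v\mp\delta\rangle .$$

Subtracting, and using both signs,

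$$2|\langle\eta_u-\eta_v,\delta\rangle|\le\langle\eta_u-\eta_v,\ q_u-q_v\rangle\le\|\eta_u-\eta_v\|_1\,\|q_u-q_v\|_\infty=o(|u-v|).$$

Thus $u\mapsto\langle\eta_u,\delta\rangle$ has derivative zero, and $\langle\eta_1-\eta_0,\delta\rangle=0$.

Choose $\delta$ to be a small multiple of $\eta_1-\eta_0-E\{(\eta_1-\eta_0)(t\mid x,Z)\}$. It follows that $\eta_1-\eta_0$ is a function of $(t,x)$ alone. Now fix one $q_0\in\mathcal Q_0$ and take $m=\eta_{G^\star}(\lambda_{q_0})$. Every $\lambda_q$ has the form (4) with this $m$ and has margin $q$. By Theorem 1, $\lambda_q=\lambda_{q,m}$. ∎

**The canonical families are continuous.** Along a Lipschitz path in $\mathcal Q$, the bound $R$ in Section S2 can be chosen uniformly. The log hazards are then uniformly bounded, so $D_G$ dominates a multiple of their squared $L^2$ distance. By (S3), this squared distance is at most a constant times $\|q_u-q_v\|_\infty$.

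### S4 Proof of Theorem 4

All functions in (8) are bounded and smooth in $\alpha$ in supremum norm, and $p^\alpha\in\mathcal P$. Let $E_{g,p}$ denote expectation when $Z$ has its true distribution and the remaining variables are generated by $g$ and $p$. Since $\omega_k=\omega_{k-1}g_k$,

$$E_{g,p}(U_k/\omega_k\mid h_{k-1})=\omega_{k-1}^{-1}\sum_aU_k(h_{k-1},a)=V_{k-1}/\omega_{k-1}.$$

Also $E_{g,p}(c/\omega_K)=\psi(p)$. The sum $l=\sum_k(V_k-U_k)/\omega_k$ therefore telescopes in expectation:

$$E_{g,p}\,l=\alpha^\top\psi(p)-\mathcal K(\alpha),\qquad\mathcal K(\alpha)=E\,V_0(Z). \tag{S5}$$

This proves (b).

Differentiate (S5) with $p$ fixed, and then set $p=p^\alpha$. The usual score identities give

$$\nabla\mathcal K(\alpha)=\psi(p^\alpha),\qquad\nabla^2\mathcal K(\alpha)=E_{g,p^\alpha}(ss^\top).$$

The same argument with $Z$ fixed shows that $V_0(z)$ is convex in $\alpha$.

Suppose that $u^\top\nabla^2\mathcal K(\alpha)u=0$. Then $u^\top s=0$ almost surely under $(g,p^\alpha)$, and hence under $(g,p)$ for every $p\in\mathcal P$, because these laws are equivalent. The derivative of (S5) now gives $u^\top\psi(p)=u^\top\nabla\mathcal K(\alpha)$ for every $p\in\mathcal P$. By assumption, $u=0$. So $\mathcal K$ has a positive definite Hessian, and $\nabla\mathcal K$ is an injective local diffeomorphism into $\Psi$. Taking $p^0=p$ and $\alpha=0$ shows that each $\psi(p)$ is interior to $\Psi$. Thus $\Psi$ is open.

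Fix $\psi\in\Psi$. For small $\varepsilon>0$, the $2d$ points $\psi\pm\varepsilon e_j$, where $e_j$ are the coordinate vectors, are values $\psi(p)$ with $p\in\mathcal P$. For each of these $p$, (S5) and nonnegativity of the Kullback–Leibler divergence give

$$\alpha^\top\psi(p)-\mathcal K(\alpha)\le E_{g,p}\sum_k\log(p_k/p_k^0)<\infty .$$

The bound does not depend on $\alpha$. Hence

$$\alpha^\top\psi-\mathcal K(\alpha)\le\text{constant}-\varepsilon\|\alpha\|_\infty .$$

The left side attains its maximum, and at the maximizer $\nabla\mathcal K=\psi$. This proves (a).

If $g=g^\star$, statement (c) follows from (a), (b) and strict convexity of $\mathcal K$. If $p^\star=p^{\alpha'}$, then $E\,l$ is a constant minus the Kullback–Leibler divergence from the law $(g^\star,p^{\alpha'})$ to the law $(g^\star,p^\alpha)$. The divergence vanishes only if the transitions agree almost everywhere. By (a), this happens only at $\alpha=\alpha'$. ∎

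### S5 Proof of Theorem 5

Write $P_n$ for a sample average. We first record three facts that hold in both settings.

**Fact 1.** By (R2), together with Lemma 1(a) or recursion (8), $l$ and $\kappa$ are twice continuously differentiable in $(\alpha,\xi)$ in supremum norm. On compact parameter sets, these functions and their first two derivatives form compact sets of bounded functions. They therefore satisfy uniform laws of large numbers.

**Fact 2.** The function $\kappa$ is convex in $\alpha$. The function $E\kappa(Z;\cdot,\bar\xi)$ has a positive definite Hessian, and its gradient is a diffeomorphism onto $\Psi$.

For time-varying exposures this was shown in Section S4. For a point exposure, convexity follows from Lemma 1(c), and positive definiteness follows because $b_a=0$ implies $a=0$ by (S1). Surjectivity is the step-function version of Theorem 1, since every vector in $\Psi$ arises from some $q\in\mathcal Q$.

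**Fact 3.** The function $E\,l(O;\cdot,\bar\xi)$ has the unique maximizer $\bar\alpha$. In particular $Es=0$ there. Moreover, $\widetilde\Sigma$ is positive definite.

Under (W), equations (3) and (S5) show that $E\,l$ equals $\alpha^\top\psi^\star-E\kappa$ up to a constant. The claim follows, with $\widetilde\Sigma=\Sigma$.

Under (O), $E\,l$ is a constant minus a divergence that vanishes only when the working law is the true one. By Fact 2 this happens only at $\bar\alpha$. For a point exposure, the quadratic forms of $\widetilde\Sigma$ and $\Sigma$ are $\langle G^\star f^\star,b_a^2/G^2\rangle$ and $\langle f^\star,b_a^2/G\rangle$. For time-varying exposures, the matrices are $E_{g^\star,p^\star}(ss^\top)$ and $E_{g,p^\star}(ss^\top)$. In both cases, boundedness of the weights shows that $\widetilde\Sigma$ dominates a positive multiple of $\Sigma$.

**Consistency.** Let $\alpha(\theta)$ be the maximizer of $\alpha^\top\psi(\theta)-E\kappa(Z;\alpha,\bar\xi)$. It is continuous on $\Theta$ by Fact 2.

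Fix $\varepsilon>0$. On the sphere of radius $\varepsilon$ about $\alpha(\theta)$, this objective is below its maximum by a positive amount, uniformly in $\theta\in\Theta$. The sample objective is concave and converges uniformly on compact sets, as does its Hessian. With probability tending to one, it therefore has a unique maximizer $\alpha_n(\theta)$ inside that sphere for every $\theta$. Thus

$$\sup_{\theta\in\Theta}|\alpha_n(\theta)-\alpha(\theta)|\to0$$

in probability. The function $\alpha_n$ is continuous, and it is differentiable near $\theta^\star$, by the implicit function theorem.

The criterion in step 3, divided by $n$, converges uniformly to $E\,l\{O;\alpha(\theta),\bar\xi\}$. By Fact 3 and injectivity of $\psi$, this continuous function has the unique maximizer $\theta^\star$. Hence $\widehat\theta\to\theta^\star$ and $\widehat\alpha=\alpha_n(\widehat\theta)\to\bar\alpha$ in probability.

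**Expansion.** Put

$$r_n=|\widehat\theta-\theta^\star|+|\widehat\alpha-\bar\alpha|+n^{-1/2},$$

and evaluate $s$ and $\mu$ at $(\bar\alpha,\bar\xi)$. The constraint in step 2 gives

$$J(\widehat\theta-\theta^\star)=P_n(\mu-\psi^\star+\mu_\xi\chi)+\Sigma(\widehat\alpha-\bar\alpha)+o_p(r_n).$$

The Jacobian of $\alpha_n$ at $\widehat\theta$ is $\Sigma^{-1}J+o_p(1)$. The first-order condition in step 3 therefore gives

$$J^\top\Sigma^{-1}\big\{P_n(s+s_\xi\chi)-\widetilde\Sigma(\widehat\alpha-\bar\alpha)\big\}=o_p(r_n).$$

Eliminate $\widehat\alpha-\bar\alpha$ between these two equations. The matrix $J^\top\Sigma^{-1}\widetilde\Sigma\Sigma^{-1}J$ is positive definite, so $r_n=O_p(n^{-1/2})$ and (9) follows.

**Efficiency.** Suppose that (W) and (O) both hold. For a point exposure, differentiating (3) gives

$$\langle S^\star b_a,\ \lambda^\star-\lambda\rangle=\langle a,\ f^\star-f_\lambda\rangle .$$

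At a general $(\alpha,\xi)$, the component of $E(s+\mu)-\psi^\star$ in the direction $a$ is therefore

$$\langle(G^\star/G-1)S^\star b_a,\ \lambda^\star-\lambda\rangle .$$

For time-varying exposures, let a dot denote $\partial_\alpha$. Then $\dot V_K=c$, $\dot U_k=\int\dot V_kp_k^\alpha\,d\nu_k$ and $\dot V_{k-1}=\sum_a\dot U_k$. Telescoping as in (S5), with the true cumulative propensities $\omega_k^\star$, gives

$$E(s+\mu)-\psi^\star=\sum_kE\Big\{\Big(\frac1{\omega_k}-\frac1{\omega_k^\star}\Big)\int\dot V_k\,(p_k^\star-p_k^\alpha)\,d\nu_k\Big\}.$$

Each expression is an integral of a product of two differentiable factors that vanish at $(\bar\alpha,\bar\xi)$. Hence $s_\xi+\mu_\xi=0$. Since $\widetilde\Sigma=\Sigma$ and $J$ is the identity, (9) reduces to $s+\mu-\psi^\star$. By (7), and by the formula $s=\sum_k(\dot V_k-\dot U_k)/\omega_k$, this is the known efficient influence function in each setting (Rytgaard and van der Laan, 2021; Bang and Robins, 2005). ∎

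## References

Amari, S. and Nagaoka, H. (2000). *Methods of Information Geometry*. American Mathematical Society.

Bai, X., Tsiatis, A. A., and O'Brien, S. M. (2013). Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling. *Biometrics* 69, 830–839.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61, 962–972.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Cai, W. and van der Laan, M. J. (2020). One-step targeted maximum likelihood estimation for time-to-event outcomes. *Biometrics* 76, 722–733.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 146–158.

Evans, R. J. and Didelez, V. (2024). Parameterizing and simulating from causal models. *Journal of the Royal Statistical Society, Series B* 86, 535–568.

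Fitzmaurice, G. M. and Laird, N. M. (1993). A likelihood-based method for analysing longitudinal binary responses. *Biometrika* 80, 141–151.

Gabriel, E. E., Sachs, M. C., Martinussen, T., Waernbaum, I., Goetghebeur, E., Vansteelandt, S., and Sjölander, A. (2024a). Inverse probability of treatment weighting with generalized linear outcome models for doubly robust estimation. *Statistics in Medicine* 43, 534–547.

Gabriel, E. E., Sachs, M. C., Waernbaum, I., Goetghebeur, E., Blanche, P. F., Vansteelandt, S., Sjölander, A., and Scheike, T. (2024b). Propensity weighting plus adjustment in proportional hazards model is not doubly robust. *Biometrics* 80. arXiv:2310.16207.

Luo, J., Rava, D., Bradic, J., and Xu, R. (2023). Doubly robust estimation under possibly misspecified marginal structural Cox model. arXiv:2311.07752.

McFadden, D. (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland.

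Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics* 10, 205–218.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

Robins, J. M., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22, 544–559.

Robins, J. M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. In *Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence*.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 191–200.

Rytgaard, H. C. W. and van der Laan, M. J. (2021). One-step TMLE for targeting cause-specific absolute risks and survival curves. arXiv:2107.01537.

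Tchetgen Tchetgen, E. J. and Robins, J. M. (2012). On parametrization, robustness and sensitivity analysis in a marginal structural Cox proportional hazards model for point exposure. *Statistics & Probability Letters* 82, 907–915.

van der Laan, M. J. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics* 12, 351–378.

Westling, T., Luedtke, A., Gilbert, P. B., and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *Journal of the American Statistical Association* 119. arXiv:2106.06602.

Xu, W., Zhang, Y., Gerhard, T., and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.

Ziebart, B. D., Bagnell, J. A., and Dey, A. K. (2010). Modeling interaction via the principle of maximum causal entropy. In *Proceedings of the 27th International Conference on Machine Learning*.
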